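# Reshuffling and Fixed Orderings in Projected Gauss–Seidel for Regularized Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of a regularized linear program with $m$ constraints is a bound-constrained quadratic program. We study how the order of the constraints affects its solution by projected Gauss–Seidel. If the constraints are reshuffled before every sweep, the standard bounds for independent sampling hold up to an absolute constant. In particular, for unit constraint normals and a quadratic growth constant $\lambda\le1$, the expected error falls by a factor $\epsilon$ in $O(\lambda^{-1}\log(2/\epsilon))$ sweeps, with no dependence on $m$ or on the largest eigenvalue. The result extends to all separable convex terms.

On a known active set, randomness is unnecessary. Any ordering can be extended by $k\le m$ steps so that one pass contracts the error by $\exp(-\Omega(\lambda k^2/m^2))$, where $\lambda$ is now the least positive eigenvalue. This order is optimal for one pass. When the active set is unknown, no short schedule will do. For each $K\le m/64$ there is a Jacobian on which every periodic schedule of at most $K$ sweeps is $\Omega(m/K^2)$ times slower than reshuffling for some right-hand side.

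**Keywords:** Active-set methods, projected Gauss–Seidel, random reshuffling, orderings.

**AMS-MSC2020:** 90C20, 90C25, 65F10, 65K05.

## 1 Introduction

We study the regularized linear program

$$
(\mathrm{RLP})\qquad \underset{d}{\text{minimize}}\ \ \mu g^Td+\tfrac12 d^Td\quad\text{subject to}\quad c+A^Td\ge0,
$$

where $A=[a_1,\dots,a_m]$, and its dual

$$
(\mathrm{BQP})\qquad \underset{y\ge0}{\text{minimize}}\ \ \tfrac12\|Ay-\mu g\|^2+c^Ty .
$$

Friedlander, Gould, Leyffer, and Munson [2] use this pair to predict the active set of a nonlinear program without pivoting. They close by asking how BQP should be preconditioned and how the ordering affects its iterative solution.

We take up the second question for projected Gauss–Seidel, a classical solver for this dual [4, 10]. The method updates one multiplier at a time, as outlined in Figure 1. The indices may be drawn independently at random, reshuffled before each sweep, or taken from a fixed list.

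```
Given y ≥ 0, scale the constraints so that ‖a_i‖ = 1, and set d = Ay − μg.
repeat
    Take the next index i.
    Set t = max(−y_i, −c_i − a_iᵀd).
    Set y_i = y_i + t and d = d + t a_i.
until converged
```

*Figure 1: Projected Gauss–Seidel for BQP*

Does the choice matter? Suppose that $A^TA$ has unit diagonal and least eigenvalue $\lambda>0$. Independent sampling halves the expected error in $O(1/\lambda)$ sweeps. A fixed ordering can be slower by a factor of order $m^2$ [19]. Reshuffling is common in software, but the general bounds known to us lose a factor that can grow polynomially with $m$. We prove three results.

1. **Reshuffling.** The bounds for independent sampling hold for reshuffling, up to an absolute constant, on every BQP that has a solution (Theorem 3.5). They apply from the first sweep, however often the active set changes.

2. **A known active set.** The iteration is then linear. Appending $k\le m$ suitable steps to any ordering reduces the worst-case loss in one pass from order $m^2$ to order $(m/k)^2$, and this is sharp (Theorem 4.3 and Proposition 4.4). Thus a fixed list of $2m$ steps attains the sampling rate up to a constant.

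3. **An unknown active set.** A list of $Km$ steps can lose a factor of order $m/K^2$, even if it is designed with full knowledge of $A$ (Theorem 4.5). A list that attains the sampling rate, up to a constant, on every active set has worst-case length $m^2$, up to logarithmic factors (Theorem 4.6).

Section 2 describes the iteration and earlier work. Section 3 analyzes reshuffling, Section 4 treats fixed lists, and Section 5 records what remains open.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and logarithms are natural. An *ordering* is a permutation of $1,\dots,m$. A *schedule* is any finite list of indices, to be repeated periodically. A *sweep* is $m$ coordinate steps.

## 2 The Algorithm

We first put BQP in a more general form. We then review what is known about orderings and introduce the merit function used in our analysis.

### 2.1 Coordinate Steps on the Dual Problem

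Consider minimizing

$$
q(y)=\tfrac12\|d(y)\|^2+\sum_{i=1}^m\psi_i(y_i),\qquad d(y)=Ay-\mu g, \tag{2.1}
$$

under two standing assumptions.

**A1** Each $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex, and $\|a_i\|=1$.

**A2** The function $q$ has a minimizer $y^*$, and $q$ is finite at the starting point.

BQP is the case in which $\psi_i(t)=c_it$ for $t\ge0$ and $\psi_i(t)=+\infty$ otherwise. It has a minimizer exactly when RLP is feasible. Exact coordinate minimization is invariant under scaling of the variables, so normalizing the nonzero columns loses nothing.

We call $\phi(y)=q(y)-q(y^*)$ the *error*. The optimality conditions at $y^*$ give

$$
\phi(z)\ge\tfrac12\|d(z)-d(y^*)\|^2\qquad\text{for all }z. \tag{2.2}
$$

For $y\in\operatorname{dom}q$ and any primal vector $u$, define

$$
\delta_i(y,u)=\max_t\left\{\psi_i(y_i)-\psi_i(y_i+t)-t\,a_i^Tu-\tfrac12t^2\right\}, \tag{2.3}
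$$

and let $t_i(y,u)$ be the maximizer. Both depend on $y$ only through $y_i$. A coordinate step adds $t_i(y,d(y))$ to $y_i$ and lowers $q$ by $\delta_i(y,d(y))$.

Put $\Gamma(y,u)=\sum_i\delta_i(y,u)$. Summing (2.3) and expanding squares gives

$$
\Gamma(y,u)+\tfrac12\|d(y)-u\|^2=\max_z\left\{q(y)-q(z)+\tfrac12\|d(z)-u\|^2-\tfrac12\|z-y\|^2\right\}. \tag{2.4}
$$

We measure conditioning through the gap between $q$ and its Moreau envelope,

$$
G(y)=\max_z\left\{q(y)-q(z)-\tfrac12\|z-y\|^2\right\}.
$$

Linear rates are stated in terms of a constant $\gamma\in(0,1]$ such that

$$
G(y)\ge\gamma\,\phi(y) \tag{2.5}
$$

at every point that coordinate steps can reach from the starting point.

This condition follows from the usual ones. Let $y^*$ be the minimizer nearest to $y$, at distance $R$. The choice $z=y+s(y^*-y)$ shows that

$$
G(y)\ge s\,\phi(y)-\tfrac12s^2R^2,\qquad 0\le s\le1. \tag{2.6}
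$$

Under *quadratic growth*, meaning $\phi(y)\ge\frac\lambda2R^2$, with $\lambda\le1$, the choice $s=\lambda/2$ gives $\gamma=\lambda/4$. If $q$ is $\lambda$-strongly convex, we may add $\frac\lambda2s(1-s)R^2$ to the right side of (2.6). Then $s=\lambda/(1+\lambda)$ gives $\gamma=\lambda/(1+\lambda)$.

By (2.4), a uniformly random coordinate step lowers $q$ on average by $\Gamma(y,d(y))/m\ge G(y)/m$. Hence $k$ sweeps of independent sampling give

$$
\mathbb E\,\phi(y^k)\le e^{-\gamma k}\phi(y^0). \tag{2.7}
$$

This is the standard argument; see [8, 14, 17]. It is the benchmark for our results.

### 2.2 Difficulties with Cyclic and Reshuffled Sweeps

Cyclic sweeps converge linearly on BQP [9], but the rate can be poor. Sun and Ye [19] exhibit a loss of order $m^2$ on a matrix that is invariant under permutations, so no single ordering avoids it.

For linear systems, Oswald and Zhou [12] prove that a reshuffled sweep contracts the expected error by $1-\lambda/(1+\Lambda)^2$. Here $\lambda$ and $\Lambda$ are the extreme positive eigenvalues, and $\Lambda$ may be close to $m$. They also show that some fixed ordering has a bound of the same form. Sharper results are known for structured matrices [3, 5, 7], and the expected iterate is analyzed in [18]. Recht and Ré [13] proposed a matrix inequality for comparing sampling with and without replacement, but it is false in general [6].

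The basic obstacle is that the next index in a reshuffled sweep is not independent of the current point. We handle this by deleting one index from the sweep and comparing the two trajectories. This idea comes from stability analyses of stochastic gradient methods without replacement [11, 16].

Bounds create a second obstacle. A multiplier raised early in a sweep may belong to a constraint that is far from active by the end. The resulting error is not controlled by the length of that step, and the multiplier cannot be lowered until the next sweep.

### 2.3 A Merit Function for Reshuffling

To carry information from one sweep to the next, we define

$$
V(y)=\min_u\left\{\Gamma(y,u)+4\|d(y)-u\|^2\right\},\qquad \mathcal L(y)=22\,\phi(y)+V(y). \tag{2.8}
$$

The minimum exists because $\Gamma(y,\cdot)$ is continuous and nonnegative. The function $V$ is small when the multipliers are nearly stationary for some primal vector close to $d(y)$. The algorithm never computes it.

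## 3 Convergence Analysis

We show that a reshuffled sweep halves $V$ in expectation, up to a multiple of the decrease in $q$. Assumptions A1 and A2 hold throughout.

### 3.1 Preliminary Lemmas

The first lemma collects properties of one coordinate step.

**Lemma 3.1** *Fix $y$ and $i$, and write $\delta(u)=\delta_i(y,u)$, $t(u)=t_i(y,u)$, and $S_i(u)=u+t(u)a_i$. For all $u$ and $u'$,*

*(a) $\delta(u)\ge\frac12t(u)^2$;*

*(b) $\|S_i(u)-S_i(u')\|\le\|u-u'\|$;*

*(c) $\delta(u')\le2\delta(u)+\|u-u'\|^2$;*

*(d) $\|S_i(u)-u'\|^2\le\|u-u'\|^2+2\delta(u')$.*

**Proof.** Let $p(u,s)$ be the function maximized in (2.3), with $s$ as its variable. Put $t=t(u)$, $t'=t(u')$, and $h=a_i^T(u'-u)$. Strong concavity and the definition of $p$ give

$$
p(u,s)\le\delta(u)-\tfrac12(s-t)^2,\qquad p(u',s)=p(u,s)-sh. \tag{3.1}
$$

Taking $s=0$ proves (a).

Add the inequality in (3.1) at $s=t'$ to its counterpart for $u'$ at $s=t$. The result is $(t'-t)h\le-(t'-t)^2$. Since

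$$
\|S_i(u')-S_i(u)\|^2=\|u'-u\|^2+2(t'-t)h+(t'-t)^2,
$$

part (b) follows.

Maximizing over $s$ in (3.1) gives

$$
\delta(u')\le\delta(u)-th+\tfrac12h^2\le\delta(u)+\tfrac12t^2+h^2,
$$

which proves (c) by (a). Finally,

$$
2\delta(u')\ge2p(u',t)=2\delta(u)-2th\ge t^2-2th=\|S_i(u)-u'\|^2-\|u-u'\|^2 .\qquad\square
$$

Next we compare the merit function with the error.

**Lemma 3.2** *We have $G(y)\le V(y)\le8\phi(y)$. In particular, $22\phi(y)\le\mathcal L(y)\le30\phi(y)$.*

**Proof.** The right side of (2.4) is at least $G(y)$ for every $u$, which gives the lower bound. For $u=d(y^*)$ it is at most $\phi(y)$, by (2.2). Multiplying by 8 and using $\Gamma\ge0$ gives the upper bound. $\square$

The following lemma moves the first argument of $\Gamma$ from the end of a sweep back to its start.

**Lemma 3.3** *Let $y^+$ be obtained from $y$ by updating each coordinate once, in any order. Then, for every $u$,*

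$$
\Gamma(y^+,u)+\tfrac12\|d(y^+)-u\|^2\le2\Gamma(y,u)+\tfrac12\|d(y)-u\|^2 .
$$

**Proof.** Put $v=y^+-y$ and $t=(t_i(y,u))_{i=1}^m$. Lemma 3.1(a) gives

$$
\tfrac12\|v\|^2\le q(y)-q(y^+),\qquad \tfrac12\|t\|^2\le\Gamma(y,u).
$$

Let $\Phi_y(z)$ be the function maximized in (2.4). It is 1-strongly concave, with maximizer $y+t$. Therefore

$$
\begin{aligned}
\Phi_{y^+}(z)&=\Phi_y(z)+q(y^+)-q(y)+v^T(z-y)-\tfrac12\|v\|^2\\
&\le\max\Phi_y+q(y^+)-q(y)+v^Tt-\tfrac12\|z-y-t-v\|^2\\
&\le\max\Phi_y-\tfrac12\|v\|^2+v^Tt\\
&\le\max\Phi_y+\Gamma(y,u).
\end{aligned}
$$

Maximize over $z$ and apply (2.4) to both sides. $\square$

We now generate a random ordering by drawing independent uniform times $\tau_1,\dots,\tau_m\in(0,1)$ and updating coordinate $i$ at time $\tau_i$. Fix the point $y$ at the start of the sweep.

Let $d_\sigma$ be the primal vector after all updates up to time $\sigma$, so that $d_0=d(y)$ and $d_1=d(y^+)$. Each coordinate still has its initial value when it is visited. Hence $d_\sigma$ is obtained by composing the fixed maps $S_i$ of Lemma 3.1.

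Let $d^i_\sigma$ be the vector obtained from the same composition with $S_i$ deleted. This process is independent of $\tau_i$. Define

$$
r(\sigma)=\sum_{i=1}^m\mathbb E\,\delta_i(y,d^i_\sigma),\qquad D=q(y)-\mathbb E\,q(y^+).
$$

**Lemma 3.4** *We have $\int_0^1r(\sigma)\,d\sigma=D$. For every $\sigma\in[0,1]$ and every nonrandom $u$,*

$$
\mathbb E\,\Gamma(y,d_\sigma)\le(1+\sigma)\,r(\sigma)+2D, \tag{3.2}
$$

$$
\mathbb E\|d_1-d_\sigma\|^2\le2(1-\sigma)\,r(\sigma), \tag{3.3}
$$

$$
\tfrac12\mathbb E\|d_0-d_\sigma\|^2\le2\|d_0-u\|^2+2\sigma\,\Gamma(y,u). \tag{3.4}
$$

**Proof.** Immediately before coordinate $i$ is updated, the primal vector is $d^i_{\tau_i}$. The update therefore lowers $q$ by $\delta_i(y,d^i_{\tau_i})$. Averaging over $\tau_i$ and summing over $i$ proves the first claim.

Put $v=y^+-y$. If $\tau_i>\sigma$, then $d_\sigma=d^i_\sigma$. Otherwise the two trajectories differ by $v_ia_i$ at time $\tau_i$ and then pass through the same maps. Lemma 3.1(b) gives $\|d_\sigma-d^i_\sigma\|\le|v_i|$. By Lemma 3.1(c), both cases are covered by

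$$
\delta_i(y,d_\sigma)\le\big(1+1_{\{\tau_i\le\sigma\}}\big)\,\delta_i(y,d^i_\sigma)+v_i^2 .
$$

Independence and the bound $\mathbb E\|v\|^2\le2D$ yield (3.2).

Next, apply Lemma 3.1(d) with $u'=d_\sigma$ to each update after time $\sigma$, and add the inequalities. This gives

$$
\|d_1-d_\sigma\|^2\le2\sum_i1_{\{\tau_i>\sigma\}}\,\delta_i(y,d_\sigma)=2\sum_i1_{\{\tau_i>\sigma\}}\,\delta_i(y,d^i_\sigma).
$$

Taking expectations proves (3.3).

The same argument, applied to the updates up to time $\sigma$ with reference point $u$, gives

$$
\mathbb E\|d_\sigma-u\|^2\le\|d_0-u\|^2+2\sigma\Gamma(y,u).
$$

Since $\frac12\|d_0-d_\sigma\|^2\le\|d_0-u\|^2+\|d_\sigma-u\|^2$, inequality (3.4) follows. $\square$

### 3.2 Main Convergence Result

To bound $V(y^+)$, we test its definition with the primal vector at a random time in the first half of the sweep.

**Theorem 3.5** *Let A1 and A2 hold. Let $y^k$ be the point after $k$ sweeps, each in a new independent uniformly random ordering. Then*

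$$
\mathbb E\big[\mathcal L(y^{k+1})\mid y^k\big]\le\mathcal L(y^k)-\tfrac12V(y^k). \tag{3.5}
$$

*Moreover:*

*(a) If (2.5) holds, then*

$$
\mathbb E\,\phi(y^k)\le\tfrac32\left(1-\frac{\gamma}{46}\right)^k\phi(y^0).
$$

*(b) If every reachable point lies within distance $R$ of the set of minimizers, then*

$$
\mathbb E\,\phi(y^k)\le\frac{164\max\{R^2,\phi(y^0)\}}{k+120}.
$$

**Proof.** Fix $y=y^k$, and let $u$ attain the minimum that defines $V(y)$. By (2.8) and Lemma 3.3,

$$
\begin{aligned}
V(y^+)&\le\Gamma(y^+,d_\sigma)+4\|d_1-d_\sigma\|^2\\
&\le2\Gamma(y,d_\sigma)+\tfrac12\|d_0-d_\sigma\|^2+\tfrac72\|d_1-d_\sigma\|^2 .
\end{aligned}
$$

Take expectations and apply Lemma 3.4. Since $2(1+\sigma)+7(1-\sigma)\le9$, we obtain

$$
\mathbb E\,V(y^+)\le9r(\sigma)+4D+2\|d_0-u\|^2+2\sigma\Gamma(y,u).
$$

Now average over $\sigma\in[0,\frac12]$. The average of $r$ is at most $2D$, and that of $2\sigma$ is $\frac12$. Thus

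$$
\mathbb E\,V(y^+)\le22D+\tfrac12V(y).
$$

Adding $22\,\mathbb E\,\phi(y^+)=22\phi(y)-22D$ proves (3.5).

For (a), Lemma 3.2 and (2.5) give $\mathcal L\le(22/\gamma+1)V\le23V/\gamma$. By (3.5), each sweep multiplies $\mathbb E\,\mathcal L$ by at most $1-\gamma/46$. The claim follows from Lemma 3.2, since $30/22<3/2$.

For (b), put $\ell_k=\mathbb E\,\mathcal L(y^k)$. Lemma 3.2, (2.6), and (3.5) give

$$
\ell_{k+1}\le(1-s/60)\,\ell_k+s^2R^2/4,\qquad0\le s\le1.
$$

Let $C=3600\max\{R^2,\phi(y^0)\}$, so that $\ell_0\le C/120$. Suppose that $\ell_k\le C/j$, where $j=k+120$. The choice $s=120/j$ gives

$$
\ell_{k+1}\le C(j-1)/j^2\le C/(j+1).
$$

Hence $\ell_k\le C/(k+120)$ for all $k$. Division by 22 completes the proof. $\square$

For BQP, the theorem bounds the work needed to find the active set.

**Corollary 3.6** *In the setting of Theorem 3.5(a), let $q$ be the objective of BQP. Suppose that every inactive constraint has slack at least $\xi>0$ at the solution of RLP. If $0<p<1$ and*

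$$
k\ge\frac{46}{\gamma}\log\frac{12\,\phi(y^0)}{p\,\xi^2},
$$

*then $\{i:c_i+a_i^Td(y^k)<\xi/2\}$ is the active set with probability at least $1-p$.*

**Proof.** By Markov's inequality, $\phi(y^k)<\xi^2/8$ with probability at least $1-p$. In that event (2.2) gives $\|d(y^k)-d(y^*)\|<\xi/2$. $\square$

Theorem 3.5 also covers upper bounds on the multipliers and the Lasso. Its proof is unchanged if the $y_i$ are blocks and the $a_i$ are matrices with orthonormal columns. That case includes Dykstra's method for projecting onto an intersection of convex sets [20], provided the dual optimum is attained.

Another application is dual coordinate ascent for the average of $m$ convex $L$-smooth losses, with data of norm at most one and regularizer $\frac\rho2\|\cdot\|^2$. In the form (2.1), its dual is $(\rho m/L)$-strongly convex. Reshuffling therefore reduces the expected dual error by a factor $\epsilon$ in $O((m+L/\rho)\log(2/\epsilon))$ steps. Shalev-Shwartz and Zhang [15] prove this rate for independent sampling and test the reshuffled method numerically.

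## 4 Properties of Fixed Schedules

We now ask whether a fixed schedule can replace the random orderings.

Let $F$ be a nonempty set of indices, which we call a *face*, and let $A_F$ contain the corresponding columns. Hold $y_i=0$ outside $F$, drop the bounds inside $F$, and suppose that the equations $c_F+A_F^Td=0$ are consistent. The error for this problem is $\frac12\|x\|^2$, where $x\in\operatorname{range}A_F$ is the difference between $d(y)$ and its optimal value. A step on $i\in F$ replaces $x$ by $(I-a_ia_i^T)x$.

For a schedule $w$, let $P_F(w)$ be the resulting operator on $\operatorname{range}A_F$, with indices outside $F$ skipped. The worst-case contraction of the error in one pass is $\|P_F(w)\|^2$. Let $\lambda_F$ be the least positive eigenvalue of $A_F^TA_F$. One sweep of independent sampling multiplies the expected error by at most $e^{-\lambda_F}$ [8, 17].

### 4.1 Schedules for a Known Active Set

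In this subsection we discard the indices outside $F$ and omit the subscript. We choose coordinates in which $A$ has full row rank, so that $AA^T\succeq\lambda I$.

The construction increases a determinant greedily. We first bound how much that determinant can grow.

**Lemma 4.1** *Let $w$ consist of an ordering followed by $k\ge0$ further indices, and put $N=m+k$. Let $P_0$ be the operator of the ordering, and let $P=P(w)$. Then $\|P_0\|<1$, and*

$$
\chi:=\frac{\det(I-P^TP)}{\det(I-P_0^TP_0)}\le\left(\frac{4N}{m}\right)^m .
$$

*If $1\le k\le m$, then also $\chi\le(32e^2m/k)^k$.*

**Proof.** We use the following consequence of eigenvalue interlacing: if $C\succeq I$ and $U$ has orthonormal columns, then

$$
\det(U^TCU)\le\det C. \tag{4.1}
$$

Let $J$ be the $N\times m$ matrix whose $p$th row selects the index $w_p$. Let $T$ be the lower triangle of $JA^TAJ^T$, including its unit diagonal. Then

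$$
T+T^T=I+JA^TAJ^T\succeq I .
$$

The steps $t\in\mathbb R^N$ taken from $x$ satisfy $Tt=-JA^Tx$, and $\|x\|^2-\|Px\|^2=\|t\|^2$. Hence

$$
I-P^TP=ABA^T,\qquad B=J^T(TT^T)^{-1}J. \tag{4.2}
$$

Let $B_0$ be the corresponding matrix for the ordering alone. It has determinant one, so it is positive definite and $\|P_0\|<1$. It is formed from the first $m$ rows of $T^{-1}J$, so $B\succeq B_0$. Applying (4.1) with

$$
C=B_0^{-1/2}BB_0^{-1/2},\qquad U=B_0^{1/2}A^T(AB_0A^T)^{-1/2}
$$

gives $\chi\le\det B$.

Let $n_i$ count the occurrences of $i$ in $w$, so that $J^TJ=\operatorname{diag}(n_i)$. From $T+T^T\succeq I$ we get $\|T^{-1}\|\le2$. Thus $\det B\le4^m\prod_in_i\le(4N/m)^m$.

For the second bound, let the $k$ columns of $Z$ be an orthonormal basis of $\ker J^T$. Jacobi's complementary minor identity and $\det T=1$ give

$$
\det B=\det(J^TJ)\det(Z^TTT^TZ)\le2^k\det(Z^TTT^TZ), \tag{4.3}
$$

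where we used $n_i\le2^{n_i-1}$.

At most $2k$ positions of $w$ hold an index that occurs more than once. Let $W$ be diagonal, with entry $1$ at these positions and $k/m$ at the others, of which there are at most $m$. The rows of $Z$ vanish at those other positions, so $W^{1/2}Z=Z$.

The matrix $\tilde T=W^{1/2}TW^{1/2}$ is triangular with diagonal $W$, and $\tilde T+\tilde T^T\succeq0$. Therefore

$$
\det(I+\tilde T\tilde T^T)\le\det\big((I+\tilde T)(I+\tilde T)^T\big)=\det(I+W)^2\le(16e^2)^k .
$$

Also $Z^T\tilde T\tilde T^TZ=Z^TTWT^TZ\succeq(k/m)Z^TTT^TZ$. By (4.1), applied to $I+\tilde T\tilde T^T$,

$$
\det(Z^TTT^TZ)\le(16e^2m/k)^k .
$$

Substitution in (4.3) completes the proof. $\square$

The next lemma uses a moving spectral barrier, in the spirit of Batson, Spielman, and Srivastava [1]. For $\zeta>0$ and $0<\|P\|<1$, define

$$
\Psi(P)=\max\left\{\zeta\nu+\log\det(I-e^\nu P^TP)\ :\ \nu\ge0,\ e^\nu\|P\|^2<1\right\}.
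$$

Set $\Psi(0)=+\infty$. If an operator becomes zero in one of the constructions below, the desired bound on its norm holds trivially.

**Lemma 4.2** *If $0<\|P\|<1$, then*

$$
0\le\Psi(P)-\log\det(I-P^TP)\le\zeta\log\|P\|^{-2}. \tag{4.4}
$$

*Moreover, there are $\theta_i\ge0$ with $\sum_i\theta_i\ge\lambda\zeta$ such that*

$$
\Psi\big((I-a_ia_i^T)P\big)\ge\Psi(P)+\log(1+\theta_i)\qquad\text{for all }i.
$$

**Proof.** Taking $\nu=0$ gives the lower bound in (4.4). The upper bound holds because the determinant decreases with $\nu$.

The function being maximized tends to $-\infty$ at the right end of its interval. Hence a maximizer $\nu$ exists, and the derivative there is nonpositive. With $X=I-e^\nu P^TP$, this means that

$$
e^\nu\operatorname{tr}(PX^{-1}P^T)\ge\zeta .
$$

Put $\theta_i=e^\nu a_i^TPX^{-1}P^Ta_i$. Since $AA^T\succeq\lambda I$, these numbers sum to at least $\lambda\zeta$. Appending $i$ keeps $\nu$ feasible and replaces $X$ by $X+e^\nu P^Ta_ia_i^TP$. This multiplies $\det X$ by $1+\theta_i$. $\square$

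In the notation of Lemma 4.1, inequality (4.4) implies

$$
\zeta\log\|P\|^{-2}\ge\Psi(P)-\Psi(P_0)-\log\chi. \tag{4.5}
$$

**Theorem 4.3** *Let $A$ have $m$ unit columns, and let $\lambda$ be the least positive eigenvalue of $A^TA$. In each case below, every ordering can be extended by $k$ indices to a schedule $w$ with the stated bound.*

*(a) If $1\le k\le m$, then $\|P(w)\|^2\le\exp\big(-\lambda k^2/(650m^2)\big)$.*

*(b) If $k=m$, then $\|P(w)\|^2\le\exp(-\lambda/21)$.*

*(c) If $k=(K-1)m$ for an integer $K\ge2$, then*

$$
\|P(w)\|^2\le\exp\Big(-\lambda K\big(1-O(\sqrt{\log K/K})\big)\Big),
$$

*with an absolute implied constant.*

**Proof.** Fix $\eta>0$ and put $\zeta=\eta m/\lambda$. At each step append an index with the largest $\theta_i$. By Lemma 4.2, this raises $\Psi$ by at least $\log(1+\eta)$. Thus (4.5) gives

$$
\log\|P(w)\|^{-2}\ge\frac{\lambda}{\eta m}\big(k\log(1+\eta)-\log\chi\big).
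$$

For (a), take $\eta=32e^3m/k$. The expression in parentheses is at least $k$ by Lemma 4.1, and $32e^3<650$.

For (b), take $\eta=20$ and use $\chi\le8^m$ and $\frac1{20}\log\frac{21}8>\frac1{21}$.

For (c), take $\eta=\sqrt{\log K/K}$ and use $\chi\le(4K)^m$ and $\log(1+\eta)\ge\eta-\eta^2/2$. $\square$

Part (b) also gives a preconditioner for the face. Started from zero, the schedule applies the approximate inverse $E=J^TT^{-1}J$ to a right-hand side. Following it by the reversed schedule applies

$$
E+E^T-E^TA^TAE=B .
$$

By (4.2), the positive eigenvalues of $BA^TA$ lie in $[1-e^{-\lambda/21},1]$. Thus $4m$ coordinate steps, with no fill-in, give a condition number of at most $1+21/\lambda$, whatever the largest eigenvalue of $A^TA$. Our construction of the schedule does require dense linear algebra.

The dependence on $k$ in part (a) cannot be improved. We use the matrix from [19].

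**Proposition 4.4** *Let $1\le k\le m/12$ and $A^TA=\lambda I+(1-\lambda)\mathbf 1\mathbf 1^T$. For all sufficiently small $\lambda>0$, every schedule of length $m+k$ satisfies*

$$
\|P(w)\|^2\ge1-640\lambda k^2/m^2 .
$$

**Proof.** If $w$ omits an index, then $\|P(w)\|=1$, because $A$ is nonsingular. Otherwise at most $2k$ positions hold repeated indices. So there is a run of

$$
\ell\ge\frac{m-k}{2k+1}\ge\frac m{4k}\ge3
$$

consecutive positions whose indices occur only once.

Let $v\in\mathbb R^m$ equal $\sin(2\pi j/\ell)$ at the $j$th index of this run and zero elsewhere. Choose $x$ with $A^Tx=v$. Since $v\perp\mathbf 1$, we have $\|x\|^2=\|v\|^2/\lambda$. Then (4.2) gives

$$
1-\|P(w)\|^2\le\lambda\,\|T^{-1}Jv\|^2/\|v\|^2 .
$$

As $\lambda\to0$, the matrix $T^{-1}$ tends to the first-difference matrix. The quotient of squared norms therefore tends to

$$
4\sin^2(\pi/\ell)\le64\pi^2k^2/m^2<640k^2/m^2 .
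$$

There are finitely many schedules of length $m+k$, so one threshold for $\lambda$ serves them all. $\square$

### 4.2 Schedules Chosen before the Active Set

In an active-set method, the face is the unknown. We now allow the schedule to depend on $A$ but not on $c$. The proof below adapts the counting argument of Woodworth and Srebro [21] for deterministic finite-sum methods. Here the matrix must be fixed before the schedule is chosen.

**Theorem 4.5** *Let $K\ge1$ be an integer, $m\ge16K$, and $0<\lambda\le m/(64K)$. There is a matrix $A$ with $m$ unit columns such that the following holds. For every schedule $w$ of length $N\le Km$, there is a vector $c$ for which RLP with $g=0$ is feasible and:*

*(a) its active set $F$ has $\lambda_F=\lambda$, and quadratic growth holds with constant $\lambda$ at every point reachable from $y^0=0$;*

*(b) if $w$ is repeated from $y^0=0$ for $k$ sweeps, where $k$ is a multiple of $K$, then*

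$$
\phi(y^k)\ge\big(1+512K^2\lambda/m\big)^{-32k}\phi(y^0);
$$

*(c) $\|P_F(w)\|^2\ge(1+512K^2\lambda/m)^{-32N/m}$.*

For $\lambda\le1$, the schedule reduces the logarithm of the error by at most $2^{14}K^2\lambda/m$ per sweep on average. On the same instance, Theorem 3.5 gives reshuffling the rate $\lambda/184$. The ratio is $\Omega(m/K^2)$.

**Proof.** *The matrix.* Put

$$
L=8K,\qquad s=\left\lfloor\frac m{2L}\right\rfloor\ge\frac m{4L},\qquad \epsilon=\frac\lambda s\le\frac12,\qquad \beta=\frac{1-\epsilon}{L-1}.
$$

Let $H$ be the $L\times L$ matrix with unit diagonal and all other entries $-\beta$. Its eigenvalues are $\epsilon$, with eigenvector $\mathbf 1$, and $1+\beta$. Split the indices into classes $C_1,\dots,C_L$, each with at least $2s$ members. For $i\in C_j$, let $a_i$ be the $j$th column of $H^{1/2}$.

*The active set.* Concatenate copies of $w$ to obtain a schedule $\bar w$ of length in $(Km/2,Km]$. We cut $\bar w$ into consecutive windows, starting with all classes marked unused.

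From the current position, take the longest window in which some unused class $C_j$ occurs at most $s$ times. Choose a set $F_j\subset C_j$ of $s$ indices absent from that window, and mark $C_j$ as used.

If a window stops before the end of $\bar w$, then by maximality it contains at least $s$ entries from each class that was unused at its start. If $L$ windows all stopped before the end, the length of $\bar w$ would be at least

$$
sL(L+1)/2\ge m(L+1)/8>Km .
$$

Hence at most $L$ windows cover $\bar w$. Choose any $s$-element set $F_j$ in each class still unused. Put $F=\bigcup_jF_j$, and set $c_i=-1$ on $F$ and $c_i=L$ elsewhere.

*The iterates.* Let $Y_j=\sum_{i\in C_j}y_i$, and define

$$
z=\mathbf 1/\epsilon-Y,\qquad v=Hz,\qquad \Sigma=\mathbf 1^Tz .
$$

The partial derivative of the quadratic objective is $-v_j$ on $F_j$ and $L+1-v_j$ on $C_j\setminus F_j$.

We claim that, in any order of updates, $y$ remains supported on $F$, with $v\ge0$ and $\mathbf 1^Tv\le L$. Initially $v=\mathbf 1$. A step outside $F$ does nothing, because its partial derivative is positive. A step in $F_j$ raises one multiplier by $v_j$. It adds $\beta v_j$ to every other entry of $v$ and then sets $v_j$ to zero. This proves the claim.

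Since $v_j=(1+\beta)z_j-\beta\Sigma$ and $0\le v_j\le\mathbf 1^Tv=\epsilon\Sigma$, every reachable point satisfies

$$
0\le\beta\Sigma\le(1+\beta)z_j\le(\beta+\epsilon)\Sigma. \tag{4.6}
$$

Every $y\ge0$ supported on $F$ with $z=0$ satisfies the optimality conditions. Hence RLP is feasible and its active set is $F$. Also $A_FA_F^T=sH$, so $\lambda_F=\lambda$.

At a reachable point,

$$
\phi(y)=\tfrac12z^THz\ge\tfrac\epsilon2\|z\|^2\ge\frac{\epsilon\Sigma^2}{2L}, \tag{4.7}
$$

with equality at $y=0$. Adding $z_j/s\ge0$ to each multiplier in $F_j$ produces a minimizer at squared distance $\|z\|^2/s\le2\phi(y)/\lambda$. This proves (a).

*The rate.* During each window, one $z_j$ is constant. Applying (4.6) at both ends of the window shows that $\Sigma$ is divided by at most

$$
1+\epsilon/\beta\le1+2L\epsilon\le1+512K^2\lambda/m .
$$

The first $k$ sweeps meet at most $2k/K$ copies of $\bar w$, and hence at most $16k$ windows. Together with (4.7), this proves (b).

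No step in $F$ is truncated by a bound, so the iteration is the linear one on this face. Taking $k=KN$, which is $Km$ repetitions of $w$, gives

$$
\|P_F(w)\|^{2Km}\ge(1+512K^2\lambda/m)^{-32KN}.
$$

This is (c). $\square$

Sufficiently long schedules do serve all faces. Call a schedule of length $N$ *$\alpha$-universal* for $A$ if

$$
\|P_F(w)\|^2\le\exp(-\alpha\lambda_FN/m)\qquad\text{for every face }F .
$$

The case $\alpha=1$ corresponds to the bound for independent sampling.

**Theorem 4.6** *Every matrix with $m\ge2$ unit columns has a $\frac14$-universal schedule of length $O(m^2\log m)$. Conversely, for each fixed $\alpha\in(0,1]$ and all sufficiently large $m$, there is such a matrix whose $\alpha$-universal schedules all have length $\Omega(\alpha m^2/\log m)$.*

**Proof.** Follow an ordering by $(K-1)m$ independent uniform indices. For each face, let $\Psi_F$ be the potential of Lemma 4.2 with $\zeta=1/\lambda_F$, and let $\Psi_F^0$ be its value after the ordering. Discard faces whose operator is already zero.

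The numbers $\theta_i$, $i\in F$, sum to at least one, so $\sum_{i\in F}\theta_i/(1+\theta_i)\ge\frac12$. Each random step therefore multiplies $\mathbb E\,e^{-\Psi_F}$ by at most $1-1/(2m)$. It follows that

$$
\mathbb E\sum_Fe^{-(\Psi_F-\Psi_F^0)}\le2^me^{-(K-1)/2}.
$$

Hence some schedule has $\Psi_F-\Psi_F^0\ge(K-1)/2-m\log2$ for every $F$.

For each face, Lemma 4.1 gives $\chi\le(4Km/|F|)^{|F|}\le(4K)^m$, since the middle expression increases with $|F|\le m$. By (4.5),

$$
\log\|P_F(w)\|^{-2}\ge\lambda_F\left(\frac{K-1}2-m\log(8K)\right).
$$

This is at least $\lambda_FK/4$ for $K=\lceil Cm\log m\rceil$ and a sufficiently large absolute constant $C$.

For the converse, apply Theorem 4.5 with

$$
K=\left\lfloor\frac{\alpha m}{2^{12}\log m}\right\rfloor,\qquad\lambda=\frac m{64K}.
$$

An $\alpha$-universal schedule of length at most $Km$ would give

$$
64\log m\le\alpha\lambda\le32\log(1+8K)\le32\log m,
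$$

which is impossible. $\square$

The converse uses a face whose $\lambda_F$ is of order $\log m$. If only faces with $\lambda_F\le1$ are considered, Theorem 4.5 gives the weaker lower bound $\Omega(m^{3/2})$ for fixed $\alpha$.

## 5 Conclusions

For projected Gauss–Seidel on the dual of a regularized linear program, reshuffling retains the standard guarantees of independent sampling up to an absolute constant. Once the active set is known, a fixed schedule only slightly longer than one sweep does the same. A schedule fixed before the active set is known may need polynomially many sweeps in each period. These results support reshuffling in the active-set prediction of [2] when a coordinate solver is used.

Theorem 3.5 compares worst-case bounds. It does not say that reshuffling is at least as fast as independent sampling on each instance, and we have not optimized the constant 46. Its proof uses the quadratic form of the coupling term in (2.1), through Lemma 3.1(b). We have not treated over-relaxation or incomplete factorizations.

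Three questions about fixed schedules remain:

- Can the schedule of Theorem 4.3 be found at a cost comparable to a few sweeps?
- For faces with $\lambda_F\le1$, where between $m^{3/2}$ and $m^2\log m$ does the optimal length of a universal schedule lie?
- Is there a schedule of polynomial length that also attains the sampling rate while the active set is still changing?
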